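# A Switching Proof of Endpoint Convergence for Continuous Language Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous language flows generate text by integrating an ordinary differential equation (ODE) down to zero noise, where the velocity field is singular. Jiang, Zang and Yu (2026) proved that, with exact token posteriors, almost every trajectory converges to an embedded sample from the data distribution, with an explicit mean-square rate. Their proof derives a continuity equation for the noisy density and invokes a uniqueness theorem for that equation. We prove the same theorem without either step. A particle follows the straight corruption path and switches to the ODE at an intermediate noise level. The chain rule shows that the distribution of its final position does not depend on when it switches. One length estimate then gives both convergence and the rate. The proof never differentiates a density and needs no Lipschitz estimate or trapping region.

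## 1 Introduction

A flow model transports noise to data along a velocity field (Lipman et al., 2022; Liu et al., 2022). For text, the data occupy finitely many points of an embedding space. Decoding therefore depends on whether each trajectory settles at one of these points, and whether the points are reached with the correct probabilities.

Jiang et al. (2026) answer both questions in their study of Token Identity Brier Flow. Their Theorem 1 concerns the flow driven by the minimizer of the Brier risk, which is the true token posterior. It establishes almost-sure convergence, identifies the limiting distribution, bounds the mean-square error, and recovers the token identities.

The substantial step is to show that the ODE state has the same distribution as the corrupted data at every positive noise level. The earlier proofs known to us show that both families of distributions solve a continuity equation, and then appeal to uniqueness (Liu et al., 2022; Wan et al., 2025; Jiang et al., 2026). We compare the two random variables directly, by moving the point at which one path hands over to the other. The tool is the classical transport of a test function along a flow. When it is applied to the corruption path itself, there is no equation for the distributions to derive and no uniqueness hypothesis to verify.

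This note provides the following:

1. A proof of Theorem 1 of Jiang et al. with the same hypotheses, conclusions and constant. Apart from elementary probability, it uses only the basic existence and differentiability theorem for ODEs.

2. A comparison with earlier proofs, identifying the ingredients that are no longer needed. In particular, our convergence argument uses no Gaussian identity.

We take Theorem 1 to be the main theorem of that paper. Appendix A proves its two other numbered results, the risk decomposition and the local convergence theorem.

## 2 Background and Problem Formulation

### 2.1 Noisy Embeddings and Token Posteriors

Let $Y\sim P_{\rm data}$ be a sequence of $L$ tokens from a vocabulary of size $V$. The matrix $E\in\mathbb R^{V\times d}$ has rows $e_v^\top$. Write $X(y)=(e_{y_1},\dots,e_{y_L})\in\mathbb R^{D}$, where $D=Ld$, so that the Euclidean norm $\|\cdot\|$ is the Frobenius norm of the embedded sequence. The random vector $X=X(Y)$ has law $\mu_X$ and finite support $\mathcal S$.

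For a standard Gaussian vector $\varepsilon$ independent of $Y$, the corruption path is the straight line

$$X_h=X+h\varepsilon,\qquad h>0 .$$

By Bayes' rule, the posterior of $Y$ given $X_h=u$ is

$$q_h(y\mid u)\ \propto\ P_{\rm data}(y)\exp\!\left(-\frac{\|u-X(y)\|^2}{2h^2}\right). \tag{1}$$

The ideal token prediction $p_\ell$ is the marginal of (1) at position $\ell$, and its readout is $m_\ell=E^\top p_\ell$. Stacking the readouts gives $m_h^*(u)=\mathbb E[X\mid X_h=u]$. By (1), this function is smooth in $(u,h)$ and bounded in norm by $K=\max_{x\in\mathcal S}\|x\|$.

### 2.2 The Ideal Generation Flow

Generation integrates

$$\frac{\mathrm dU_h}{\mathrm dh}=b(U_h,h),\qquad b(u,h)=\frac{u-m_h^*(u)}{h}, \tag{2}$$

toward $h=0$. The variance-preserving state is $Z_\gamma=\alpha U_h$, where $h=e^{\gamma/2}$ and $\alpha=(1+h^2)^{-1/2}$. Since $\varepsilon=(X_h-X)/h$, the definition of $b$ says that

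$$b(X_h,h)=\mathbb E[\varepsilon\mid X_h]. \tag{3}$$

**Standard ODE facts.** For a $C^1$ field on $\mathbb R^D\times(0,\infty)$, exactly one maximal solution passes through each point. It is defined on all of $(0,\infty)$ unless it becomes unbounded at a finite positive time. Its value is a $C^1$ function of the starting point, the starting time and the current time (Hartman, 2002, Chapters II and V).

## 3 Method

We state the theorem and then prove it in three steps.

**Theorem 1 (Endpoint convergence; Jiang et al., 2026).** Fix $0<h_0<\infty$ and let $U_{h_0}$ have the law of $X_{h_0}$. Equation (2) has a unique solution on $(0,h_0]$. As $h\downarrow0$, it converges almost surely to a limit $U_*\in\mathcal S$ with law $\mu_X$, and

$$\left(\mathbb E\|U_h-U_*\|^2\right)^{1/2}\le\sqrt{Ld}\,h,\qquad 0<h\le h_0. \tag{4}$$

If the embeddings are pairwise distinct, then $U_*=X(Y^*)$ for a unique sequence $Y^*\sim P_{\rm data}$. Almost surely, along the trajectory and for every $\ell$,

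$$Z_\gamma\to X(Y^*),\qquad p_\ell\to\delta_{Y^*_\ell},\qquad m_\ell\to e_{Y^*_\ell}, \tag{5}$$

where $\delta_v$ is the one-hot vector of token $v$.

### 3.1 Switching from the Corruption Path to the Flow

Any solution $u_s$ of (2) satisfies $(u_s/s)'=-m_s^*(u_s)/s^2$, and hence

$$\left\|\frac{u_s}{s}-\frac{u_h}{h}\right\|\le K\left|\frac1s-\frac1h\right|. \tag{6}$$

Solutions therefore exist at all positive times. Let $\Phi_{s\to h}(u)$ be the position at time $h$ of the solution that passes through $u$ at time $s$.

Fix $h\in(0,h_0]$ and a compactly supported $C^1$ function $f:\mathbb R^D\to\mathbb R$. Set

$$g(u,s)=f(\Phi_{s\to h}(u)).$$

For $h\le s\le h_0$, the quantity $g(X_s,s)$ evaluates $f$ at a particle that follows the straight path from $h_0$ to $s$, and then the ODE from $s$ to $h$.

The function $g$ is constant along solutions, so the chain rule gives $\partial_sg=-\nabla_u g\cdot b$. The straight path has velocity $\varepsilon$, so

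$$\frac{\mathrm d}{\mathrm ds}\,g(X_s,s)=\nabla_u g(X_s,s)\cdot\bigl(\varepsilon-b(X_s,s)\bigr). \tag{7}$$

By (6), $g$ has compact support in $\mathbb R^D\times[h,h_0]$. For $s$ in this interval, the right side of (7) is thus bounded by a constant times $1+\|\varepsilon\|$. Its conditional mean given $X_s$ is zero by (3). Integrating over $s$ and applying Fubini's theorem yields

$$\mathbb E f(X_h)=\mathbb E g(X_h,h)=\mathbb E g(X_{h_0},h_0)=\mathbb E f(U_h). \tag{8}$$

Such functions $f$ determine a distribution, so $U_h$ and $X_h$ have the same law.

### 3.2 Remaining Length and the Endpoint

Let $\Lambda_h=\int_0^h\|b(U_s,s)\|\,\mathrm ds$ be the length of the trajectory below noise level $h$. We apply Cauchy–Schwarz, the equality of laws, and conditional Jensen with (3), in that order:

$$\mathbb E\Lambda_h^2\le h\int_0^h\mathbb E\|b(U_s,s)\|^2\,\mathrm ds
=h\int_0^h\mathbb E\|b(X_s,s)\|^2\,\mathrm ds
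\le h^2\,\mathbb E\|\varepsilon\|^2=Ld\,h^2. \tag{9}$$

Almost every trajectory therefore has finite length, and so has a limit $U_*$ with $\|U_h-U_*\|\le\Lambda_h$. This proves (4). Letting $h\downarrow0$ in (8) gives $\mathbb Ef(U_*)=\mathbb Ef(X)$ by bounded convergence. Hence $U_*$ has law $\mu_X$ and lies in $\mathcal S$ almost surely.

### 3.3 Convergence of Token Probabilities

With distinct embeddings, the map $y\mapsto X(y)$ is injective. Thus $U_*=X(Y^*)$ for a unique $Y^*\sim P_{\rm data}$, and $P_{\rm data}(Y^*)>0$ almost surely. For $y\ne Y^*$, equation (1) gives

$$q_h(y\mid U_h)\le\frac{P_{\rm data}(y)}{P_{\rm data}(Y^*)}
\exp\!\left(-\frac{\|U_h-X(y)\|^2-\|U_h-U_*\|^2}{2h^2}\right)\longrightarrow0,$$

because the numerator in the exponent tends to $\|U_*-X(y)\|^2>0$. There are finitely many sequences, so the posterior concentrates on $Y^*$. Taking marginals and readouts gives the last two limits in (5). The first follows from $\alpha\to1$. ∎

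## 4 Comparison with Earlier Proofs

### 4.1 Ingredients Removed

Table 1 compares Section 3 with the original proof and with the geometric analysis of Wan et al. (2025).

**Table 1: Ingredients of the proofs.** Labels (C.·) refer to equations in Jiang et al. (2026).

| Task | Jiang et al. | Wan et al. | Section 3 |
|---|---|---|---|
| Construct the flow | Covariance formula (C.12) and a global Lipschitz bound | Covariance and growth estimates | Smoothness and boundedness of $m_h^*$ |
| Identify the marginals | Score formula, heat equation and continuity equation (C.9), then a uniqueness theorem used without proof | Continuity-equation theory | The derivative (7) has mean zero |
| Reach the endpoint | Expected length (C.15), then a separate mean-square Cauchy estimate (C.16) | Denoiser asymptotics with attracting and absorbing sets | The single estimate (9) |

The main saving is in the first two rows. The covariance, score and heat identities disappear, and so does the uniqueness theorem. The saving in the last row over Jiang et al. is smaller: estimate (9) merges their two estimates by taking the second moment of the length. Section 3.3 is their likelihood-ratio argument without the quantitative separation bound.

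One could also obtain the endpoint by citing the superposition principle (Ambrosio et al., 2008, Theorem 8.2.1). That principle already supplies trajectories with prescribed marginals on a closed time interval, so it contains the difficulty. Its proof requires the smooth theory, regularization, and compactness in path space.

### 4.2 Hypotheses Used

Sections 3.1 and 3.2 use only two properties of the pair $(X,\varepsilon)$. The first is $\mathbb E\|\varepsilon\|^2<\infty$. The second is that $\mathbb E[X\mid X_h=u]$ has a bounded version that is $C^1$ in $(u,h)$.

For any bounded $X$ and any noise with these properties, the same lines show that $U_h$ converges almost surely to a limit distributed as $X$, with

$$\mathbb E\|U_h-U_*\|^2\le h^2\,\mathbb E\|\varepsilon\|^2 .$$

The noise need not be Gaussian or independent of $X$, and the support need not be finite. In the setting of Theorem 1, a constant $X$ gives equality in (4), so the constant cannot be lowered.

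## 5 Related Work

### 5.1 Marginal Preservation

Liu et al. (2022, Theorem 3.3) give the closest argument to Section 3.1. They differentiate a fixed test function along the interpolation, obtain the weak continuity equation, and invoke uniqueness. Letting the test function move with the flow makes the expected derivative vanish, which ends the argument at that point. Brosse and Dalalyan (2026, Proposition 18) establish marginal preservation at positive noise for arbitrary data laws.

### 5.2 Transported Test Functions and Flow Maps

The device behind (7) is classical. Transported test functions underlie the duality proof of uniqueness for continuity equations (Ambrosio et al., 2008, Section 8.1). Differentiating in a switching time is the idea of the Alekseev–Gröbner formula, which Benton et al. (2023) use to compare learned and exact flows. The relation $\partial_sg=-\nabla_ug\cdot b$ is the scalar form of the Eulerian flow-map identity of Boffi et al. (2024, Proposition 3.6). Exchanging the exact velocity for the sampled noise under a conditional expectation is also the basis of consistency training (Song et al., 2023). Our contribution is to assemble these ideas into a direct proof of the endpoint theorem.

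### 5.3 Endpoint Analysis

The conditional Jensen bound on the velocity appears in the transport-cost argument of Liu et al. (2022) and in Zhang (2026). We take its use for finite trajectory length from Jiang et al. (2026).

Geometric approaches study how trajectories are captured near the data (Wan et al., 2025; Pierret et al., 2026). They give information about individual trajectories and their basins that our argument does not. Li et al. (2026) treat imperfect predictors under additional regularity conditions.

## 6 Conclusion

Endpoint convergence follows from two uses of the fact that the ideal velocity is the conditional mean of the noise. The residual has conditional mean zero, so switching from the corruption path to the flow preserves distributions. Conditional expectation does not increase second moments, so trajectories have finite length and satisfy the stated rate. Bayes' rule then identifies the tokens.

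## References

- L. Ambrosio, N. Gigli and G. Savaré (2008). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser.
- J. Benton, G. Deligiannidis and A. Doucet (2023). Error bounds for flow matching methods. arXiv:2305.16860.
- N. M. Boffi, M. S. Albergo and E. Vanden-Eijnden (2024). Flow map matching with stochastic interpolants: A mathematical framework for consistency models. arXiv:2406.07507.
- N. Brosse and A. S. Dalalyan (2026). Universal local error and realized amplification for the first-order EDM predictor. arXiv:2610.10190.
- P. Hartman (2002). *Ordinary Differential Equations*, 2nd ed. SIAM.
- J. Jiang, Z. Zang and Z. Yu (2026). Continued training of continuous language flows with token identity squared supervision. arXiv:2611.07721.
- N. Li, Y. Jiao, C. Cai and G. Li (2026). ConvergeFlow: Language flow with provable convergence to token embeddings. arXiv:2608.23551.
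- Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel and M. Le (2022). Flow matching for generative modeling. arXiv:2210.02747.
- X. Liu, C. Gong and Q. Liu (2022). Flow straight and fast: Learning to generate and transfer data with rectified flow. arXiv:2209.03003.
- E. Pierret, J. Hertrich, S. Hurault and J. Delon (2026). Tessellations of semi-discrete flow matching. arXiv:2605.07513.
- Y. Song, P. Dhariwal, M. Chen and I. Sutskever (2023). Consistency models. arXiv:2303.01469.
- Z. Wan, Q. Wang, G. Mishne and Y. Wang (2025). Elucidating flow matching ODE dynamics via data geometry and denoisers. ICML; arXiv:2412.18730.
- S. Zhang (2026). Asymptotic preservation and uniform accuracy of diffusion and flow-matching samplers. arXiv:2607.04113.

## Appendix A: Companion Results for Learned Predictors

Neither result below is used in Section 3.

### A.1 Risk Decomposition and Velocity Error

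Let $p_\ell$ now be any probability prediction from the observation, and let $q_\ell$ be the true posterior at position $\ell$. The observation includes the noise level and any independent randomness of the predictor. Let $w>0$ be an integrable weight depending on the noise level.

**Proposition 1 (Risk decomposition; Jiang et al., 2026).**

$$\mathbb E\Big[\frac{w}{2L}\sum_\ell\|p_\ell-\delta_{Y_\ell}\|^2\Big]
=\mathbb E\Big[\frac{w}{2L}\sum_\ell(1-\|q_\ell\|^2)\Big]
+\mathbb E\Big[\frac{w}{2L}\sum_\ell\|p_\ell-q_\ell\|^2\Big].$$

*Proof.* Given the observation, $\|p_\ell-\delta_{Y_\ell}\|^2$ has mean

$$\|p_\ell\|^2-2p_\ell\cdot q_\ell+1=1-\|q_\ell\|^2+\|p_\ell-q_\ell\|^2 .$$

Multiply by $w/(2L)$, sum over positions and take expectations. ∎

Stack the predictions and posteriors as the rows of $P$ and $Q$, and let $E_c$ be $E$ with its mean row subtracted from each row. The rows of $P-Q$ sum to zero, so

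$$\|PE-QE\|_F=\|(P-Q)E_c\|_F\le\|E_c\|_{\rm op}\|P-Q\|_F .$$

The model velocity in the coordinate $\gamma$ is $\tfrac12(\alpha^2Z_\gamma-\alpha PE)$, so its error has norm $\tfrac\alpha2\|PE-QE\|_F$. These are the original computations, and we claim no simplification of them.

### A.2 Local Convergence of the Sampler

Suppose that $V\ge2$ and that the embeddings are distinct, with minimum separation $\Delta$ and diameter $D_E$. Fix one position and a strictly decreasing grid $h_i\downarrow0$. For equal-norm embeddings and network scores $f_{i,v}$, the sampler of Jiang et al. is

$$p_{i,v}\propto\exp\!\Big(f_{i,v}-\frac{\|u_i-e_v\|^2}{2h_i^2}\Big),\qquad m_i=\sum_vp_{i,v}e_v,\qquad
u_{i+1}=\frac{h_{i+1}}{h_i}u_i+\Big(1-\frac{h_{i+1}}{h_i}\Big)m_i .$$

**Theorem 2 (Local convergence; Jiang et al., 2026).** Let $\mathcal B$ be the closed ball of radius $\Delta/4$ about $e_j$. Suppose that $u_{i_0}\in\mathcal B$. Suppose also that, for a constant $B_f\ge0$, we have $f_{i,v}-f_{i,j}\le B_f$ for all $v$ whenever $i\ge i_0$ and $u_i\in\mathcal B$. Put

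$$a(h)=D_E(V-1)\exp\!\Big(B_f-\frac{\Delta^2}{4h^2}\Big),$$

and assume $a(h_{i_0})\le\Delta/4$. Then $u_i\in\mathcal B$ for all $i\ge i_0$ and $p_{i,j}\to1$. Moreover, $m_i$, $u_i$ and $z_i=(1+h_i^2)^{-1/2}u_i$ all tend to $e_j$.

*Proof.* If $i\ge i_0$ and $u_i\in\mathcal B$, then for $v\ne j$,

$$\|u_i-e_v\|^2-\|u_i-e_j\|^2\ge(3\Delta/4)^2-(\Delta/4)^2=\Delta^2/2 .$$

Hence $p_{i,v}\le p_{i,v}/p_{i,j}\le\exp(B_f-\Delta^2/(4h_i^2))$, and

$$\|m_i-e_j\|\le D_E(1-p_{i,j})\le a(h_i)\le\Delta/4 .$$

The ball is convex, so $u_{i+1}\in\mathcal B$. By induction these bounds hold for every $i\ge i_0$, which gives $p_{i,j}\to1$ and $m_i\to e_j$.

The update can be rewritten as

$$\frac{u_{i+1}/h_{i+1}-u_i/h_i}{1/h_{i+1}-1/h_i}=m_i .$$

The Stolz–Cesàro theorem states that if $c_i$ increases strictly to infinity and $(x_{i+1}-x_i)/(c_{i+1}-c_i)$ converges, then $x_i/c_i$ has the same limit. Applying it in each coordinate with $x_i=u_i/h_i$ and $c_i=1/h_i$ gives $u_i\to e_j$, and hence $z_i\to e_j$. ∎

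The invariance of the ball follows the argument of Jiang et al. The Stolz–Cesàro step replaces their expanded recursion and double limit.
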